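# Feasible Flows in Parallel for Planar Graphs with Vertex Capacities, Many Sources, and Sinks on Few Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

Khuller and Naor asked for which planar networks with vertex capacities a flow can be computed fast in parallel. They observed that, with many terminals, the cycles forming a cut may share vertices, which defeats shortest-path methods.

We overcome this obstacle when supplies and demands are prescribed and the sinks lie on a bounded number of faces. The numbers of sources and sinks are unrestricted, the sources may lie anywhere, and all numbers are given in binary. Deciding feasibility and finding a violated cut are then in deterministic NC. Finding an integral flow is NC-reducible to bipartite matching, and hence is in RNC.

For an arbitrary feasible planar circulation problem, the same reduction meets all demands and edge bounds exactly. It exceeds vertex capacities by a factor of at most $1+\varepsilon$, for any inverse-polynomial $\varepsilon$. The exact problem with unrestricted sinks remains open.

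## 1. Introduction

Maximum flow with capacities written in binary is P-complete [GSS]. With polynomially bounded capacities it reduces to bipartite matching and has fast parallel algorithms [KUW], [MVV]. Scaling extends these algorithms to large capacities, but spends one sequential phase per bit. To remove this dependence one must use the structure of the network.

For planar networks with edge capacities, duality provides that structure. Hassin [Ha] obtained flows from shortest-path potentials on the faces, and Johnson [Jo] placed the problem with one source and one sink in NC. Miller and Naor [MN] did the same for any number of terminals with prescribed supplies and demands. Sankowski [Sa] treated further planar flow problems, with polynomially bounded capacities.

Khuller and Naor [KN] introduced planar flow with *vertex* capacities. They gave parallel algorithms for the minimum cut between one source and one sink, and for the flow when these two vertices share a face. They asked whether flows can be computed in parallel for more general planar networks, and in particular for circulations. They also identified the difficulty. With many terminals a cut consists of several cycles, and a vertex shared by two cycles is paid for only once. The cycles therefore cannot be optimized separately.

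Later work on vertex capacities has been sequential. Kaplan and Nussbaum [KaN] achieved $O(n\log n)$ time for one source and one sink. Wang [Wa] and Enoch, Fox, Mesica and Mozes [EFMM] gave fast algorithms for a bounded number of terminals. We know of no earlier polylogarithmic-time algorithm, even a randomized one, for binary vertex capacities and sources spread throughout the graph.

We allow arbitrarily many sources and sinks with prescribed supplies and demands, and require only that $k$ faces cover the sinks. The application that motivated [KN] has this form with $k=1$: flow leaves scattered points of a grid and must reach its boundary. For fixed $k$ we decide feasibility, and find a violated cut if there is one, in deterministic NC (Theorem 3.5). We construct an integral flow in NC with three rounds of calls to bipartite matching (Theorem 4.4). The exponent of the processor bound is $O(\sqrt k)$. With no restriction on the terminals, and with lower bounds on the edges, we obtain a flow that is exact except for a factor $1+\varepsilon$ in the vertex capacities (Theorem 4.5).

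There are two main steps. First, although a violated cut may need many cycles that touch one another, their pattern of contacts can be taken to have small treewidth. We search all such patterns by a generalization of repeated squaring. The search also gives the exact range of the flow on every arc. Second, we show that in *any* network these ranges suffice to construct a flow, by solving all scales of magnitude simultaneously.

Several ingredients have precedents. The use of a fixed flow on a spanning tree comes from [MN]. Amir, Krauthgamer and Rao [AKR] used trees of touching cycles to approximate planar vertex separators. Dynamic programming over partial sums of columns is familiar from integer programming [CG]. Contracting the arcs of much larger scale is standard in strongly polynomial flow algorithms [Or].

## 2. Terminology and preliminaries

Let $G$ be a connected plane directed graph without loops and with at least one arc. Let $n$ be its total number of vertices and arcs. An undirected edge is represented by two opposite arcs. Every arc and every vertex has a nonnegative integer capacity $c$. An uncapacitated vertex is given a sufficiently large capacity.

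Every vertex has an integer supply $d(v)$, and the supplies sum to zero. A vertex is a *source* if $d(v)>0$ and a *sink* if $d(v)<0$. The *load* of $v$ is its inflow plus $\max(d(v),0)$. A flow $f$ is *feasible* if:

(i) $0\le f(e)\le c(e)$ for every arc $e$;

(ii) outflow minus inflow equals $d(v)$ at every vertex $v$;

(iii) the load of every vertex $v$ is at most $c(v)$.

We say that the sinks *lie on $k$ faces*, where $k\ge1$, if there are $k$ faces such that every sink is incident to one of them. The embedding and $k$ are given. By reversing all arcs, our results also apply when the sources lie on $k$ faces and the sinks are arbitrary. We work on a PRAM and write $L$ for the length of the input in bits.

The *split network* $N$ has two *nodes* $v^-,v^+$ for every vertex $v$, joined by an arc $a_v=(v^-,v^+)$ of capacity $c(v)$. An arc $e=(u,v)$ of $G$ becomes an arc $a_e=(u^+,v^-)$ of capacity $c(e)$. A positive supply is placed at $v^-$ and a negative one at $v^+$. We denote the resulting node supplies by $b$. The feasible flows of $G$ correspond to those of $N$, but $N$ need not be planar.

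For a set $S$ of nodes, let $\delta^+(S)$ be the set of arcs leaving it. Define

$$\operatorname{slack}(S)=c(\delta^+(S))-b(S),\qquad \mu(p,q)=\min\{\operatorname{slack}(S):p\in S,\ q\notin S\}.$$

The empty set and the set of all nodes have slack zero. A set of negative slack is a *violated cut*.

**Proposition 2.1:** *A feasible flow exists if and only if no cut is violated. In that case, the values taken by feasible flows on an arc $a=(p,q)$ of $N$ form the interval*

$$\big[\max(0,\ c(a)-\mu(p,q)),\ \ \min(c(a),\ \mu(q,p))\big].$$

**Proof:** By the theorem of Gale and Hoffman [FF], a flow with given bounds exists if and only if, for every $S$, the upper bounds leaving $S$ minus the lower bounds entering $S$ total at least $b(S)$. This gives the first statement. Lowering the upper bound of $a$ consumes slack exactly in the sets that $a$ leaves. Raising its lower bound consumes slack exactly in the sets that $a$ enters. □

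We use the following known results.

**Proposition 2.2:**

(a) [DFHT] *If every node of a planar graph is within distance $r\ge1$ of one of $k$ given nodes, then its treewidth is $O(r\sqrt k)$.*

(b) [Bo] *A graph with $n$ nodes and treewidth $\tau$ has a rooted binary tree decomposition of depth $O(\log n)$ and width at most $3\tau+2$.*

A *small flow problem* asks for an integral feasible flow in an arbitrary network whose integer bounds and supplies are written in unary.

**Proposition 2.3** [KUW], [MVV]: *Small flow problems are NC-reducible to finding a perfect matching in a bipartite graph, which is in RNC.*

Bipartite matching can also be solved deterministically in polylogarithmic time with quasi-polynomially many processors [FGT]. An NC algorithm was announced in 2026 [CGGRT]. It would make all our algorithms deterministic, but none of our theorems depends on it.

## 3. Finding a violated cut

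In this section the sinks lie on $k$ faces. Section 3.1 writes a cut as a collection of local pieces. Section 3.2 shows that a cut of least slack can be chosen so that its pieces form a graph of small treewidth. Section 3.3 searches for such a collection in parallel.

### 3.1. Cuts as balanced collections

A *port* is an end of an arc of $G$. A *corner* at $v$ is the angle between two consecutive ports of $v$, and it belongs to one face.

Traverse the boundary of each face with the face on the left. At a corner $\kappa$, put $\sigma(\kappa)=1$ if the walk traverses both the preceding and the following arc forwards. Put $\sigma(\kappa)=-1$ if it traverses both backwards, and $\sigma(\kappa)=0$ otherwise. The boundary lifts to a closed walk in $N$. At a corner of $v$, this walk traverses $a_v$ forwards, backwards, or not at all, according to $\sigma$.

These closed walks span the cycle space of $N$. Indeed, the face boundaries span the cycle space of $G$, and $G$ is obtained from $N$ by contracting the disjoint arcs $a_v$.

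The arcs and corners of $G$ will be called *items*, and its faces and ports *coordinates*. Each item has a *column*, which is an integer vector indexed by the coordinates.

- The column of an arc has $+1$ at its left face and $-1$ at its right face.
- The column of a corner $\kappa$ has $\sigma(\kappa)$ at its face, $+1$ at the next port clockwise, and $-1$ at the previous port.

Entries at coinciding coordinates are added. The two or three coordinates just named are *incident* to the item. The item $e$ *represents* $a_e$, and one fixed corner at each vertex $v$ represents $a_v$.

A *collection* is a multiset of items, each taken with a sign. Its *boundary* is the signed sum of their columns. It is *balanced* if its boundary is zero.

Fix an integral flow $g$ on a spanning tree of $N$ that meets the supplies $b$, disregarding capacities and signs. If an item represents $a$, it costs $c(a)-g(a)$ when taken positively and $g(a)$ when taken negatively. All other items cost zero. The cost of a collection is the sum of the costs of its members.

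For a node set $S$, let $y_S(a)$ be $1$ if $a$ leaves $S$, $-1$ if $a$ enters $S$, and $0$ otherwise. The collection $Z_S$ contains each arc $e$ with sign $y_S(a_e)$, and every corner at $v$ with sign $y_S(a_v)$. Items whose sign would be zero are omitted.

**Lemma 3.1:**

(a) *The collection $Z_S$ is balanced and has cost $\operatorname{slack}(S)$.*

(b) *Let $Z$ be a balanced collection, and let $y(a)$ be the net multiplicity in $Z$ of the item representing $a$. There is an integer labeling $x$ of the nodes such that $y(a)=x(p)-x(q)$ for every arc $a=(p,q)$. Its level sets $S_j=\{p:x(p)\ge j\}$ satisfy*

$$\operatorname{cost}(Z)\ \ge\ \sum_{j\in\mathbb Z}\operatorname{slack}(S_j).$$

**Proof:** The port coordinates of a boundary vanish exactly when, at each vertex, all corners have the same net multiplicity. When this holds, the coordinate of a face is the signed sum of $y$ along its lifted boundary. All these sums vanish exactly when $y$ is the difference of a node labeling, and the labeling can then be chosen integral. This proves that $Z_S$ is balanced and that $x$ exists.

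Write $y^+=\max(y,0)$. Since $g$ meets the supplies, $\sum_a g(a)y_S(a)=b(S)$. Therefore

$$\operatorname{cost}(Z_S)=\sum_a\big(c(a)y_S(a)^+-g(a)y_S(a)\big)=\operatorname{slack}(S).$$

Suppose the item representing $a$ occurs in $Z$ positively $\alpha$ times and negatively $\beta$ times. It contributes

$$\alpha c(a)-(\alpha-\beta)g(a)\ \ge\ c(a)y(a)^+-g(a)y(a).$$

Finally, $y=\sum_j y_{S_j}$ and $y^+=\sum_j y_{S_j}^+$. Summing over the arcs proves (b). □

A vertex is charged once in $Z_S$, however many cycles of the cut pass through it. Moreover, by part (b), the algorithm need not check that the pieces it combines are disjoint or noncrossing. Every balanced collection of negative cost yields a violated cut.

### 3.2. The shape of a cut

Fix a node $q$. A set $S$ with $q\notin S$ is *drained* if every node outside $S$ has a directed path, avoiding $S$, to $q$ or to a node of negative supply.

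**Lemma 3.2:** *For all $p\ne q$, the minimum defining $\mu(p,q)$ is attained by a drained set.*

**Proof:** Take a minimizer $S$, and add to it all outside nodes that have no such path. The added nodes have nonnegative supply, and none has an arc to a node that remains outside. Hence no arc is added to $\delta^+(S)$, and $b(S)$ does not decrease. The resulting set is drained, and its slack is no larger. □

Let $H_S$ be the bipartite graph that joins each item of $Z_S$ to its incident coordinates.

**Lemma 3.3:** *If the sinks lie on $k$ faces and $S$ is drained, then $H_S$ has treewidth $O(\sqrt k)$.*

**Proof:** Build a plane graph $\widehat G$ as follows. Subdivide each arc of $G$ into four edges. The middle point stands for the arc, and the other two new points stand for its ports. Place a point in each face and in each corner. Join each corner to its two ports and its face, and join each middle point to the faces on its two sides. Then $H_S$ is a subgraph of $\widehat G$.

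Let $B$ be the set of vertices with both nodes outside $S$. Contract each connected component of $G[B]$, together with the subdivision points of its arcs, to a single point. No arc of $G[B]$ and no corner at a vertex of $B$ belongs to $Z_S$. Hence no point of $H_S$ takes part in these contractions, and the resulting planar graph still contains $H_S$.

Take as centers the $k$ faces covering the sinks and the vertex to which $q$ belongs. We claim that every point of $H_S$ is within distance $14$ of a center.

Each item of $Z_S$ is an arc or a corner at a vertex having a node outside $S$. Thus every point of $H_S$ is within distance $3$ of such a vertex $v$. Since $S$ is drained, a simple directed path outside $S$ leads from that node to $q$ or to a node of a sink. Let $r$ be the vertex at which it ends.

The path contains both nodes of every intermediate vertex. All intermediate vertices therefore lie in one component of $G[B]$, so after contraction $v$ is within distance $8$ of $r$. Finally, $r$ is within distance $3$ of a center. This proves the claim.

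Delete all points farther than $14$ from every center, and apply Proposition 2.2(a). □

### 3.3. The parallel search

Fix distinct nodes $p,q$ and a simple path between them in $N$, ignoring directions. Add one extra coordinate to all columns. For the item representing $a$, its entry is $1$ if the path from $p$ to $q$ uses $a$ forwards, and $-1$ if it uses $a$ backwards. All other entries are zero. For a balanced collection with labeling $x$, the extra coordinate of the boundary equals $x(p)-x(q)$.

Let $I\le3n$ be the number of items, and let $t=O(\sqrt k)$ be the bound obtained in the next proof. A *state* is an integer vector, indexed by all coordinates including the extra one, with at most $t$ nonzero entries, each of absolute value at most $I$. There are $n^{O(\sqrt k)}$ states.

The algorithm stores at most one collection for each state. The boundary of that collection equals the state.

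**Step 1.** Store the empty collection and all single signed items, keeping the cheapest for each state.

**Step 2.** Repeat the following $O(\log n)$ times. Form the multiset union of every pair of stored collections. For each state, keep the cheapest collection obtained so far.

**Step 3.** Return the collection $Z_{pq}$ whose state is $1$ at the extra coordinate and $0$ elsewhere.

**Lemma 3.4:** *The collection $Z_{pq}$ exists, and its cost is at most $\mu(p,q)$.*

**Proof:** Let $S$ be a drained set attaining $\mu(p,q)$. It suffices to assemble $Z_S$ from single items by a binary tree of unions, of depth $O(\log n)$, in which every partial boundary is a state. By induction on the depth, the algorithm then matches each partial collection with one that has the same boundary and no greater cost.

By Lemma 3.3 and Proposition 2.2(b), $H_S$ has a rooted binary tree decomposition of depth $O(\log n)$ and width $O(\sqrt k)$. In every bag, replace each item by its incident coordinates. The bags containing a given coordinate still form a connected subtree, because the old subtree of each incident item meets the old subtree of that coordinate. Let $t-1$ be an upper bound on the new bag sizes. Assign each item of $Z_S$ to one bag that contains all its incident coordinates.

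Ignore the extra coordinate for the moment, and consider the items assigned to the subtree below and including a nonroot bag. Their boundary is supported in the intersection of that bag with its parent. Indeed, any other coordinate occurs either only inside the subtree or only outside it. In the first case its entry is zero because $Z_S$ is balanced. In the second case none of these items contributes to it.

First combine the items assigned to each bag by a balanced binary tree, for all bags simultaneously. Then proceed from the leaves upwards, using two unions at each bag to add the collections of its children. The total depth is $O(\log n)$. Every partial boundary is supported in one bag together with the extra coordinate. Its entries have absolute value at most $I$, since $Z_S$ contains each item at most once. □

The tree decomposition is used only in the analysis. The algorithm does not compute it.

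**Theorem 3.5:** *Consider a plane network with arc and vertex capacities, prescribed supplies, and sinks on $k$ faces. One can deterministically find a violated cut, or else establish feasibility and compute the exact range of the flow on every arc of $N$. This takes $(k\log L)^{O(1)}$ time on $L^{O(1)}n^{O(\sqrt k)}$ processors. For fixed $k$ the problem is in NC.*

**Proof:** Run the search for all ordered pairs $p,q$ in parallel. If some $Z_{pq}$ has negative cost, compute its labeling along a spanning tree and examine its level sets. One of them is violated, by Lemma 3.1(b).

Otherwise Lemma 3.4 gives $\mu(p,q)\ge0$ for all pairs, so the network is feasible. The labeling of $Z_{pq}$ has $x(p)-x(q)=1$, so one of its level sets contains $p$ but not $q$. All its other level sets have nonnegative slack. By Lemma 3.1(b), $\operatorname{cost}(Z_{pq})\ge\mu(p,q)$, and therefore equality holds. Proposition 2.1 now gives the ranges.

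The largest stored collection at most doubles in size in each round, so all collections have polynomial size. Each round consists of additions and of minima over $n^{O(\sqrt k)}$ candidates. The bounds follow. □

## 4. Constructing the flow

With edge capacities alone, dual distances immediately give a flow. This fails for vertex capacities [KN], so we use the ranges in a different way. Sections 4.1 and 4.2 apply to any directed network, planar or not.

Let the network have $m$ arcs and integer supplies. Each arc has an integer interval $[\ell(a),u(a)]$, of *width* $w(a)=u(a)-\ell(a)$. For $0<\theta\le1/2$, a flow meeting the supplies is *$\theta$-central* if, on every arc,

$$\ell(a)+\theta w(a)\le f(a)\le u(a)-\theta w(a).$$

We assume that such a flow $f^\circ$ exists. The algorithm is given $\theta$ but not $f^\circ$.

### 4.1. Solving one window of scales

Fix the flow on all arcs of width zero, delete these arcs, and adjust the supplies. Compute a spanning forest $T$ of maximum total width, ignoring directions. The fundamental cut of a forest arc $a$ consists of $a$ and of nonforest arcs of width at most $w(a)$.

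Let $f_0$ be the unique flow that meets the supplies and equals $\ell$ on the nonforest arcs. The fundamental cuts give $|f^\circ(a)-f_0(a)|\le m\,w(a)$ for every arc. Subtract $f_0$ from all flows and intervals. We are now looking for a circulation, and

$$|\ell(a)|,\ |u(a)|\le 2m\,w(a).\tag{1}$$

Let $\Lambda$ be the least power of two that is at least $18m^2/\theta$. An arc has *class* $i$ if $\Lambda^i\le w(a)<\Lambda^{i+1}$. The classes are nonnegative and bounded by the input length. Let $N_j$ be the network obtained by contracting all arcs of class greater than $j+3$. All other arcs are kept, even if they become loops.

**Lemma 4.1:** *Suppose intervals $J(a)\subseteq[\ell(a),u(a)]$ are given, and some circulation lies in all of them. For any $j$, one small flow problem yields a circulation in $N_j$ whose value on each arc $a$ is within $\Lambda^{j-2}$ of $J(a)$. The numbers in that problem are bounded by $(m/\theta)^{O(1)}$.*

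**Proof:** Round the endpoints of the intervals outwards to multiples of $\Lambda^{j-2}$, and divide by $\Lambda^{j-2}$. By (1), the resulting integers have absolute value at most $2m\Lambda^6+1$. The assumed circulation restricts to a circulation in $N_j$. The rounded problem therefore has a fractional solution, and hence an integral one. □

We call this operation *solving window $j$* for the intervals $J$.

### 4.2. Joining the windows

Solutions of different windows may disagree. We first commit to approximate values on every third class, and then fill the gaps independently. Below, $j$ ranges over the multiples of $3$ from $-3$ to the first one beyond the largest class.

An overview of the algorithm:

**Step 1.** Put $J_1(a)=[\ell(a)+\theta w(a),\,u(a)-\theta w(a)]$. Solve every window $j$ for $J_1$, obtaining $h_j$.

**Step 2.** Put $J_2(a)=[\ell(a)+\theta w(a)/2,\,u(a)-\theta w(a)/2]$. If the class of $a$ is a multiple $j$ of $3$, intersect $J_2(a)$ with

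$$[\,h_j(a)-3m\Lambda^{j-1},\ h_j(a)+3m\Lambda^{j-1}\,].$$

Solve every window $j$ for $J_2$, obtaining $h'_j$.

**Step 3.** On the nonforest arcs of classes $j,j+1,j+2$, put $f=h'_j$. Complete $f$ to a circulation using the forest.

We must show that the independent choices of Step 1 are compatible.

**Lemma 4.2:** *Some circulation lies in all the intervals $J_2(a)$.*

**Proof:** In $N_j$, decompose $h_j-f^\circ$ into simple cycles of positive weight, each traversing its arcs in the direction given by the sign of $h_j-f^\circ$. The cycles through an arc $a$ have total weight

$$|h_j(a)-f^\circ(a)|\le w(a)+\Lambda^{j-2}.$$

Keep only the cycles whose smallest class is $j-1$ or $j$. Their total weight is at most $2m\Lambda^{j+1}$. Lift each of them to a simple cycle of the whole network, using contracted arcs, and let $\gamma_j$ be their weighted sum. This circulation has four properties.

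1. It is zero on arcs of class at most $j-2$.
2. On every arc, $|\gamma_j|\le2m\Lambda^{j+1}$.
3. On classes $j-1,j,j+1$, the value of $f^\circ+\gamma_j$ lies between those of $f^\circ$ and $h_j$.
4. On class $j$, we have $|f^\circ+\gamma_j-h_j|\le2m\Lambda^{j-1}$.

The first three follow from the construction. For the fourth, a discarded cycle through an arc of class $j$ must contain an arc of class at most $j-2$. Such cycles have total weight at most $2m\Lambda^{j-1}$.

Put $f'=f^\circ+\sum_j\gamma_j$. Consider an arc $a$ of class $i$, and let $j$ be the multiple of $3$ with $|i-j|\le1$. By property 1, the terms of index greater than $j$ vanish on $a$. By property 2, the terms of smaller index contribute at most $4m\Lambda^{j-2}$ in absolute value. Property 3 then shows that the distance from $f'(a)$ to $J_1(a)$ is at most

$$5m\Lambda^{j-2}\le \frac{5m}{\Lambda}\,w(a)\le\frac{\theta}{2}\,w(a).$$

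If $i=j$, property 4 also gives

$$|f'(a)-h_j(a)|\le2m\Lambda^{j-1}+4m\Lambda^{j-2}\le3m\Lambda^{j-1}.$$

Thus $f'(a)\in J_2(a)$. □

**Theorem 4.3:** *Suppose a directed network with integer supplies and intervals, of input length $L$, has a $\theta$-central flow for a given $\theta$. Then an integral flow within the intervals can be found in $(\log(L/\theta))^{O(1)}$ time on $(L/\theta)^{O(1)}$ processors, together with three parallel rounds of small flow problems of size $(m/\theta)^{O(1)}$.*

**Proof:** By Lemmas 4.1 and 4.2, Steps 1 and 2 can be carried out. We check that $f$ lies within the intervals.

Let $a$ have class $i$, and let $j$ be the multiple of $3$ with $j<i\le j+3$. We claim that every nonforest arc $a'$ of class at most $i$ satisfies

$$|f(a')-h'_j(a')|\le8m\Lambda^{i-1}.\tag{2}$$

There are three cases.

- If the class of $a'$ is $j$, $j+1$ or $j+2$, the two values are equal.
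- If its class is less than $j$, both values are within $\Lambda^{j-2}$ of an interval of length less than $\Lambda^j$. They differ by at most $2\Lambda^j\le2\Lambda^{i-1}$.
- If its class is $j+3$, then $i=j+3$. Both values are within $\Lambda^{i-2}$ of $J_2(a')$, whose length is at most $6m\Lambda^{i-1}$.

This proves (2).

If $a$ is a forest arc, its fundamental cut contains only arcs of class at most $i$. None of them is contracted in $N_j$, so both $f$ and $h'_j$ have zero net flow across this cut. Hence, whether or not $a$ is in the forest, (2) gives

$$|f(a)-h'_j(a)|\le8m^2\Lambda^{i-1}.$$

Since $h'_j(a)$ is within $\Lambda^{j-2}$ of $J_2(a)$, the distance from $f(a)$ to $J_2(a)$ is at most $9m^2\Lambda^{i-1}\le\theta w(a)/2$. Therefore $\ell(a)\le f(a)\le u(a)$.

To obtain an integral circulation, restrict each arc to $[\lfloor f(a)\rfloor,\lceil f(a)\rceil]$. After the floors are subtracted, this is a feasible problem with capacities at most $1$ and supplies at most $m$ in absolute value. It is the third round. Finally, add back $f_0$ and the deleted arcs.

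The remaining work consists of a maximum spanning forest, connected components, sums over subtrees and arithmetic, all of which are in NC. □

### 4.3. Sinks on few faces

**Theorem 4.4:** *Consider a feasible plane network with arc and vertex capacities, prescribed supplies, and sinks on $k$ faces. An integral feasible flow can be found within the bounds of Theorem 3.5, together with three parallel rounds of bipartite matching problems of polynomial size. For fixed $k$ the problem is in RNC, with no possibility of an incorrect output.*

**Proof:** Give each of the $m$ arcs of $N$ its exact range, computed by Theorem 3.5, as its interval. For each of the $2m$ endpoints, some feasible flow attains it. The average of these flows is $1/(2m)$-central. Apply Theorem 4.3 and Proposition 2.3. The resulting flow can be checked in NC before it is output. □

### 4.4. Arbitrary circulations

We now allow sources and sinks anywhere, and nonnegative integer lower bounds on the arcs of $G$. This includes the circulation problem of [KN], since an edge whose flow may have either sign can be replaced by two opposite arcs.

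**Theorem 4.5:** *Suppose such a plane network has a feasible flow, and let $1/\varepsilon$ be a positive integer bounded by a polynomial in $L$. Then one can find a rational flow that meets all supplies and arc bounds exactly, and gives every vertex $v$ a load of at most $(1+\varepsilon)c(v)$. The computation is in NC apart from three parallel rounds of bipartite matching, and hence is in RNC.*

**Proof:** Lower the capacity of every arc to at most the capacity of its head. This does not change the set of feasible flows. Let $Q$ be the set of flows that meet the supplies and these arc bounds, with the vertex capacities disregarded.

The exact range of each arc over $Q$ can be computed in NC as in [MN]. After one fixed flow meeting the supplies is subtracted, every member of $Q$ is a difference of face potentials. The arc bounds become difference constraints, so each range is given by two shortest-path distances in the dual. Use these ranges as the intervals of the arcs $a_e$. Give $a_v$ the interval $[-c(v),(1+\varepsilon)c(v)]$.

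We show that a central flow exists. Let $m$ be the number of arcs of $N$. Averaging as in Theorem 4.4 gives a flow $f_1\in Q$ whose value on each arc of $G$ is at least a $1/(2m)$ fraction of the width away from both endpoints. Its load at $v$ is at most $m\,c(v)$, because the supply of $v$ and the flow on each entering arc are at most $c(v)$.

Let $f_2$ be a feasible flow, put $\delta=\varepsilon/(2m)$, and consider $\delta f_1+(1-\delta)f_2$. Its load at $v$ lies between $0$ and $(1+\varepsilon/2)c(v)$. On each arc of $G$ it is at least a $\delta/(2m)$ fraction of the width away from both endpoints. It is therefore $\theta$-central in $N$ for $\theta=\varepsilon/(6m^2)$.

Multiply all data by $1/\varepsilon$ to make the intervals integral, apply Theorem 4.3, and scale back. □

## 5. Conclusions and open problems

Shared vertices do not prevent fast parallel computation when the sinks lie on a bounded number of faces, however many sources and sinks there are.

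We have not settled the most general question of [KN], which concerns exact circulations with unrestricted lower bounds. With sinks throughout the graph, the cycles of a cut can touch like the squares of a checkerboard, and Lemma 3.3 no longer gives constant treewidth. Is that problem in NC, or is it P-complete? By Theorem 4.3, an NC algorithm for the arc ranges would also yield the flow in RNC. By Theorem 4.5, the problem is already in RNC once the vertex capacities are relaxed by an inverse-polynomial fraction.

Our supplies are prescribed. If they are only upper bounds and the total is to be maximized, a balanced collection may count the same violated cut several times, so our search does not give the optimum. Can this version be solved in NC for many sources and a single sink?

The processor bound is a polynomial of high degree even for $k=1$. It would be interesting to bring it close to the cost of planar shortest paths.
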